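# Subtraction-Free Compilation of Prime, Spanned and Strong Spanned Patterns in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a comprehensive model of the Logical Analysis of Data, every pattern of a given class takes part in the vote. With $m$ observations and a fixed number $d$ of numerical attributes, there can be of the order of $m^d$ pure prime patterns and $m^{2d}$ spanned patterns. We study the cost of using such a collection without listing it. To this end we *compile* it into a circuit of additions and multiplications whose monomials are the coverages of the patterns.

Our main result is that, for every fixed $d\ge2$, the pure prime patterns can be compiled deterministically in time $\tilde O(m^{(3d+1)/4})$. For even $d\ge4$, some datasets require $\Omega(m^{3d/4})$ gates. As a consequence, the vote of all pure prime patterns above a prevalence threshold can be computed exactly in time $m^{3d/4+O(1)}$. For spanned patterns and for strong spanned patterns we show that the exponent is $d$, up to an additive constant. The lower bounds need no complexity assumption, but they apply only to circuits without subtraction.

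## 1 Introduction

The *Logical Analysis of Data* (*LAD*) classifies a new observation by a vote of *patterns*, which are boxes containing many observations of one class and few of the other [7]. The main kinds are the *prime* patterns, which cannot be enlarged, the *spanned* patterns, which cannot be shrunk without losing an observation, and the *strong* patterns, whose coverage is maximal [14].

The experiments in [1] indicate that large collections of patterns give more accurate models than small ones. This motivated Alexe and Hammer [2] to generate all spanned patterns by a consensus method, in time linear in their number. That number can be of order $m^{2d}$, and their implementation therefore keeps only a selection. Prime patterns can be listed as well [3], but there can be of the order of $m^d$ of them [4, 15].

A model does not need the list. It needs sums over the list, such as the number of patterns of high prevalence that cover a new observation. We ask how much cheaper these sums are than the list itself. For computations by additions and multiplications, Table 1 gives the answer up to an additive constant in the exponent.

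| Class | Number of patterns can reach | Gates that always suffice ($d\ge2$) | Gates needed on some datasets |
|---|---|---|---|
| Pure prime | $m^{d}$ | $\tilde O(m^{(3d+1)/4})$ | $\Omega(m^{3d/4})$, even $d\ge4$ |
| Spanned | $m^{2d}$ | $\tilde O(m^{d+1/2})$ | $\Omega(m^{d-3/2})$, $d\ge2$ |
| Strong spanned | at most $\tilde O(m^{d})$ | $\tilde O(m^{d})$ | $m^{d-4}/\mathrm{polylog}\,m$, $d\ge6$ |

**Table 1.** Size of subtraction-free circuits, for fixed $d$

The first row is the main result. The second upper bound follows from known methods. The third row shows that strong spanned patterns, which are never more numerous than prime ones, can be much harder to use as a whole.

The closest earlier work is in computational geometry. Backer and Keil [4] list all maximal empty boxes in time $\tilde O(m^d)$, and in this way solve the maximum box problem of [11]. A box of maximum weight, with no purity constraint, can be found in time $O(m^d)$ [5] by methods that go back to the partition of Overmars and Yap [17]. Chan [8] finds an empty box of largest *volume* in time $\tilde O(m^{(5d+2)/6})$, using that partition and the elimination of variables tied by monotone functions. Both ideas are used below. We know of no published method that counts prime patterns by coverage, or optimizes signed weights over them, in substantially fewer than $m^d$ steps.

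Our algorithm describes the prime patterns by a join of relations on binary digits. It enumerates only the digits occurring in at least three relations, using a worst-case optimal join [16]. The main new step is an entropy inequality that bounds the remaining work. The lower bounds use the method of Schnorr [18] and of Gashkov and Sergeev [12], and an encoding of several variables in the digits of one coordinate, as in [13].

Section 2 gives the definitions. Section 3 compiles the spanned patterns. Section 4 describes the algorithm for prime patterns, and Section 5 analyzes it. Section 6 proves the lower bounds.

## 2 Definitions and Notations

A dataset $\Omega$ consists of $m$ observations in $\mathbf R^d$. Each is positive, negative or unlabeled; the unlabeled ones are the points to be classified. Ties and repeated observations are allowed. We treat positive patterns only, the negative case being symmetric.

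- A *prime box* is an inclusionwise maximal open box, possibly unbounded, containing no negative observation. If it contains a positive observation, it is a *pure prime pattern*.
- A *spanned pattern* is the smallest closed box containing some nonempty set of positive observations. It is *pure* if it contains no negative observation.
- A *strong spanned pattern* is a pure spanned pattern whose set of positive observations is inclusionwise maximal among those of pure spanned patterns.

The *prevalence* of a box is the fraction of the positive observations that it contains. Give each observation $\omega$ a variable $z_\omega$. The *coverage polynomial* of a collection $\mathcal C$ of boxes is
$$\sum_{B\in\mathcal C}\ \prod_{\omega\in B}z_\omega .$$
A *circuit* has variables and positive constants as inputs, and gates $+$ and $\times$ with two inputs each. To *compile* $\mathcal C$ is to construct a circuit for its coverage polynomial. For the first row of Table 1, $\mathcal C$ consists of all prime boxes; those of prevalence zero are discarded by any positive threshold.

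Throughout, $d\ge2$ is fixed. Constants may depend on $d$, and $\tilde O$ hides a power of $\log m$ depending on $d$.

**Sides.** A box has $D=2d$ *sides*. Let $v_1<\dots<v_q$ be the observed values of an attribute, and put $v_0=-\infty$, $v_{q+1}=+\infty$. We encode $v_t$ by $t$ on the upper side of this attribute and by $q+1-t$ on its lower side. An observation $\omega$ becomes a vector $\hat\omega$, and an open box with ends among the $v_t$ becomes a vector $x$. Both lie in $\{0,\dots,2^L-1\}^D$, where $L=\lceil\log_2(m+2)\rceil$. The box contains $\omega$ if and only if $\hat\omega<x$, meaning strict inequality on every side.

Let $\mathcal N$ consist of the vectors $\hat\omega$ of the negative observations and of one *sentinel* for each side, equal to $q+1$ on that side and to $0$ elsewhere. Call $p\in\mathcal N$ an *$i$-blocker* of $x$ if $p_i=x_i$ and $p_j<x_j$ for all $j\ne i$. A side of an empty box can be pushed outwards exactly when it has no blocker. Hence the prime boxes correspond to the vectors $x$ such that no $p\in\mathcal N$ satisfies $p<x$ and every side has a blocker. The blockers also force each lower end to be below the corresponding upper end.

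Similarly, the spanned patterns correspond to the vectors $x$ such that, for every side $i$, some positive $\omega$ has $\hat\omega<x$ and $\hat\omega_i=x_i-1$.

**Ranges and bundles.** A *range* is a product of $D$ integer intervals; an example is $U_p=\{x:p<x\}$. Its *thresholds* on side $j$ are the two half-integers just outside its $j$-th interval.

A *chain* on a set $A$ of sides is a sequence of distinct vectors of $\mathbf Z^A$ that is monotone, in either direction, in each coordinate. A threshold on a side $j\in A$ *cuts* the chain if the chain has $j$-th coordinates both below and above it.

A *bundle* is a product $\prod_A C_A$ of chains over a partition of the sides. Its *size* is $\sum_A|C_A|$. It is *separated* for a family $\mathcal R$ of ranges if the thresholds of each range cut at most one of its chains.

**Example.** In the plane, take the negative observations $\pm(t,k+1-t)$ for $t=1,\dots,k$. A bounded prime box containing the origin has $k-1$ possible upper right corners and, independently, $k-1$ possible lower left corners. These $(k-1)^2$ boxes form a bundle of size $2(k-1)$. Whether a point of the second quadrant is covered may depend on both corners, so the bundle need not be separated for the ranges $U_{\hat\omega}$.

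We use standard orthogonal range searching [6]. After near-linear preprocessing, one can in polylogarithmic time count the points in a range, find their smallest coordinate, or count the ranges containing a point. We also place a product gate at each node of a range tree. With these $\tilde O(m)$ gates, the product of the $z_\omega$ over all $\hat\omega$ in a given range costs $\tilde O(1)$ further gates.

## 3 *SPLIT* – Compiling All Spanned Patterns

Fix a family $\mathcal R$ of ranges, preprocessed in time $\tilde O(|\mathcal R|)$. For a chain $C_A$, let $n_A$ be $|C_A|$ plus the number of thresholds that cut it, counted with multiplicity. Put
$$w_A=\min\{|C_A|,\sqrt{n_A}\}.$$
The following lemma is a form of the partition of [17].

**Lemma 1** (procedure *SPLIT*). *A bundle can be partitioned into separated bundles of total size*
$$O\Big(\sum_A|C_A|\prod_{B\ne A}w_B\Big),$$
*in time within a polylogarithmic factor of this bound.*

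**Proof.** Cut each chain with $|C_A|\le\sqrt{n_A}$ into single vectors, which no threshold cuts. For two other chains $C_A$ and $C_B$, an *$(A,B)$-corner* is a pair of thresholds of the same range, one cutting each chain. There are at most $2D\min(n_A,n_B)\le2D\sqrt{n_An_B}$ of them.

Treat these other chains in turn, and put $r_A=\lceil2D\sqrt{n_A}\rceil$. In each current bundle, cut $C_A$ into $O(r_A)$ consecutive pieces so that, for every $B$, each piece retains at most a fraction $1/r_A$ of the current $(A,B)$-corners. It suffices to cut at the $r_A$-quantiles of the corners for each $B$, since a corner whose threshold lies in a cut gap disappears.

At the end, the number of $(A,B)$-corners in a bundle is at most $2D\sqrt{n_An_B}/(r_Ar_B)<1$. So all bundles are separated. Each vector of $C_A$ occurs in $O(\prod_{B\neq A}w_B)$ of them. Each cut is found by binary search, with planar range counting on the pairs of thresholds. ■

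**Lemma 2.** *Let $F$ be a bundle of size $s$, separated for $\mathcal R$.*

*(i) For a preprocessed subfamily $\mathcal R'\subseteq\mathcal R$, the vectors of $F$ in no range of $\mathcal R'$ form at most one separated bundle. The remaining vectors form at most $D$ disjoint separated bundles. All of these are found in time $\tilde O(s)$.*

*(ii) If $\mathcal R$ contains all the $U_{\hat\omega}$, then $F$ can be compiled in time $\tilde O(s)$.*

**Proof.** (i) On $F$, the number of ranges of $\mathcal R'$ containing $x$ is a sum of functions of single chains. Varying one chain at a time finds the minimizers of each function. The zero set of the sum is either empty or the product of the sets of minimizers. In the second case, split its complement according to the first chain that is not at a minimizer.

(ii) Let $x^-$ be the coordinatewise minimum of $F$, and let $T_0$ be its coverage. For $c\in C_A$, let $T_A(c)$ be the set of observations gained when the $A$-coordinates of $x^-$ are replaced by $c$.

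If $x\in F$ covers $\omega\notin T_0$, then a threshold of $U_{\hat\omega}$ cuts some chain, and this chain is unique. Hence the coverage of $x$ is the disjoint union of $T_0$ and the sets $T_A(x_A)$. The polynomial is therefore
$$\prod_{\omega\in T_0}z_\omega\cdot\prod_A\ \sum_{c\in C_A}\ \prod_{\omega\in T_A(c)}z_\omega .$$
Each $T_A(c)$ consists of the observations in at most $D$ disjoint ranges, so its product costs $\tilde O(1)$ gates. ■

**Theorem 1.** *For fixed $d\ge2$, the collection of all spanned patterns can be compiled in time $\tilde O(m^{d+1/2})$.*

**Proof.** Let $\mathcal R$ consist of the $U_{\hat\omega}$ and, for each side $i$ and each positive $\omega$, the range $\{x\in U_{\hat\omega}:x_i=\hat\omega_i+1\}$. Apply *SPLIT* to the product of the $D$ one-sided chains $(1,\dots,m+1)$. The total size is $O(m\cdot m^{(D-1)/2})$. For each $i$, use Lemma 2(i) to keep the vectors lying in some range of the second kind for side $i$. Then apply Lemma 2(ii) and add the results. ■

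Setting $z_\omega=0$ for the negative observations leaves the pure spanned patterns.

## 4 *SHARE* – Compiling All Prime Boxes via Shared Bits

**Types.** Write coordinates with $L$ bits, the most significant first. If $p$ is an $i$-blocker of $x$, then for each $j\ne i$ there is a first position $\tau_{ij}$ where $p_j$ and $x_j$ differ. There $p_j$ has a $0$ and $x_j$ has a $1$. Call $\tau_i=(\tau_{ij})_{j\ne i}$ the *row* of the blocker. For given $p$, $i$ and $\tau_i$, the vectors $x$ having $p$ as an $i$-blocker with this row form a range $Q(p,\tau_i)$, possibly empty.

The *type* of a prime box is the matrix $\tau$ whose $i$-th row is the lexicographically least row of its $i$-blockers. There are at most $L^{D(D-1)}=\tilde O(1)$ types. From now on we fix one.

Side $i$ *sees* all bits of $x_i$ and, for $j\ne i$, the first $\tau_{ij}$ bits of $x_j$. These bits form its *view* $V_i(x)$. Let $\lfloor x_j\rfloor_t$ be $x_j$ with all bits after the $t$-th set to zero, and put
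$$f_i(x)=\min\{p_i:\ p\in\mathcal N,\ p_j<\lfloor x_j\rfloor_{\tau_{ij}}\text{ for all }j\ne i\},$$
with $\min\emptyset=\infty$. This function is nonincreasing, and depends only on the bits that $i$ sees on the other sides.

Both $V_i$ and $f_i$ are constant on each range $Q(p,\tau_i)$. Let $R_i$ be the set of views of those nonempty ranges on which $x_i=f_i(x)$. Then $|R_i|\le|\mathcal N|$. Put
$$J=\{x:\ V_i(x)\in R_i\text{ for all }i\}.$$

Call *forbidden* the ranges $U_p$ with $p\in\mathcal N$, and the ranges $Q(p,\sigma)$ in which $\sigma$ is a row for some side $i$ that precedes $\tau_i$. Let $\mathcal R$ consist of the forbidden ranges and all the $U_{\hat\omega}$. Put
$$n=2^L+4|\mathcal R|=\tilde O(m).$$
In particular $|R_i|\le n$.

**Lemma 3.** *The prime boxes of type $\tau$ are exactly the vectors of $J$ lying in no forbidden range.*

**Proof.** Let $x$ be prime of type $\tau$, and let $p$ be an $i$-blocker with row $\tau_i$. Then $p_j<\lfloor x_j\rfloor_{\tau_{ij}}$ for $j\neq i$, so $f_i(x)\le x_i$. Strict inequality would give some $p'\in\mathcal N$ with $p'<x$. Thus $x\in J$, and $x$ clearly avoids the forbidden ranges.

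Conversely, a vector of $J$ has an $i$-blocker with row $\tau_i$ for every $i$. Avoiding the forbidden ranges makes it prime and makes these rows the least ones. ■

**Cells.** A bit is *shared* if at least three sides see it. The shared bits of a side form a prefix. A *cell* is an assignment $y$ to all shared bits, and $J(y)$ is the part of $J$ agreeing with $y$.

The *parent* $\pi(j)$ of side $j$ is a side $i\ne j$ maximizing $\tau_{ij}$, with ties broken arbitrarily. We call $j$ a *child* of $\pi(j)$. Two facts will be used repeatedly:

- The parent of $j$ sees all shared bits of $j$.
- A bit of $j$ seen by a side other than $j$ and $\pi(j)$ is shared.

By a *cycle* we mean a cycle of the map $\pi$. There is at least one, and each has at least two sides.

**Lemma 4.** *If $J(y)$ is nonempty, it is a bundle in which every side outside the cycles is constant and every cycle $A$ carries one chain $C_A(y)$. Any one coordinate determines a vector of this chain. If $|A|$ is odd, the chain has a single vector.*

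**Proof.** Given $y$, the condition $V_i(x)\in R_i$ involves only $x_i$ and the children of $i$, and it implies $x_i=f_i(x)$. By induction from the childless sides, $y$ determines all sides outside the cycles.

A side on a cycle has exactly one child on a cycle, and that child is on the same cycle. So the remaining conditions for different cycles involve disjoint sets of sides. Along a cycle, $x_{\pi(j)}$ is a nonincreasing function of $x_j$. This gives the chain. On an odd cycle, $x_j$ is a fixed point of a nonincreasing map, and so is unique. ■

**Lemma 5.** *All nonempty bundles $J(y)$ can be constructed in time $\tilde O(n^{(D+1)/3})$.*

**Proof.** Assign the shared bits one at a time. Maintain, for each $i$, the list of views in $R_i$ agreeing with the assignment, and abandon a branch when a list is empty. If $R_i$ is sorted by its shared bits, each list is an interval found by binary search.

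Fix a cycle $A$ and two sides $i,i'\in A$. Give these two sides the exponent $1/2$ and all others the exponent $1/3$. The *potential* of a node of the search is the product of the list lengths raised to these exponents. At the root it is at most $n^{(D+1)/3}$.

The exponents of the sides that see a shared bit sum to at least $1$. By Hölder's inequality, the potentials of the two successors of a node sum to at most its own. Every surviving node has potential at least $1$, so each depth has at most $n^{(D+1)/3}$ surviving nodes. Moreover, at a leaf the shorter of the lists of $i$ and $i'$ has length at most the potential.

At each leaf, compute and check the sides outside the cycles. For each cycle, scan the shorter of its two lists. Each entry gives one coordinate; compute the others around the cycle and check all conditions. Each evaluation of an $f_j$ is a range query. ■

**Algorithm *SHARE*.** For each type $\tau$:

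1. Construct the sets $R_i$ and the family $\mathcal R$.
2. Construct all nonempty bundles $J(y)$.
3. Apply *SPLIT* to each of them.
4. Remove the vectors in forbidden ranges, by Lemma 2(i).
5. Compile the resulting bundles, by Lemma 2(ii).

Output the sum of all the polynomials obtained.

**Theorem 2.** *For fixed $d\ge2$, algorithm SHARE partitions the prime boxes into bundles of total size $\tilde O(m^{(3d+1)/4})$, each separated for the ranges $U_{\hat\omega}$. It compiles the prime boxes in deterministic time $\tilde O(m^{(3d+1)/4})$.*

Correctness follows from Lemmas 1–4. The bounds are proved in the next section.

## 5 Performance of *SHARE*

**Lemma 6.** *For every cycle $A_0$,*
$$\sum_y|C_{A_0}(y)|\prod_{A\ne A_0}w_A(y)\le n^{(3D+2)/8},$$
*where $y$ runs over the cells with $J(y)\neq\emptyset$, and $A$ over the cycles.*

**Proof.** Take logarithms and entropies to base $n$. Choose a cell $Y$ with probability proportional to its term in the sum. Then choose $X$ uniformly from $J(Y)$, and write $V_i=V_i(X)$. Put
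$$\gamma_A=\mathbf E\log|C_A(Y)|,\qquad \nu_A=\mathbf E\log n_A(Y).$$
By Lemma 4, $\gamma_A=H(X_i\mid Y)$ for every $i\in A$.

Call a cycle of length two a *pair*. Its sides are *paired*, and all other sides are *single*. Put $\theta_A=\min(\gamma_A,\nu_A/2)$ for a pair $A\ne A_0$, and $\theta_A=\gamma_A$ for every other cycle. The logarithm of the sum equals $H(Y)$ plus the expected logarithm of the chosen term. It therefore suffices to prove
$$H(Y)+\sum_A\theta_A\le(3D+2)/8. \tag{1}$$

For a single side $k$, let $\gamma_k$ be $\gamma_A$ if $k$ lies on a cycle $A$, and $0$ otherwise. A cycle that is not a pair and has $\gamma_A>0$ has at least four sides. So such cycles contribute at most $\frac14\sum_{k\text{ single}}\gamma_k$ to (1).

*Step 1: heavy bits.* A shared bit is *light* if it belongs to a paired side and exactly three sides see it. These are the two sides of the pair and one more, its *reader*. The other shared bits are *heavy*. Let $G$ be the heavy part of $Y$, and write $h(\cdot)=H(\cdot\mid G)$.

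Order the heavy bits, and let the *weight* of each be its entropy given the earlier ones. Let $g_i$ be the total weight of the heavy bits seen by $i$. For single $k$, let $s_k$ be the total weight of the shared bits belonging to $k$, all of which are heavy. A heavy bit is seen by at least four sides, or else is seen by three and belongs to a single side. Hence
$$H(G)\le\tfrac14\sum_i g_i+\tfrac14\sum_{k\text{ single}}s_k. \tag{2}$$

Put $e_i=h(V_i)$. The heavy bits seen by $i$ have joint entropy at least $g_i$, and $H(V_i)\le1$. Thus
$$g_i+e_i\le1. \tag{3}$$

Let $I_i$ be the light bits read by $i$, and let $O_A$ be the light bits belonging to the pair $A$. Put $a_i=h(I_i)$, and $o_i=h(O_A\mid I_i)$ for $i\in A$. The view $V_i$ contains $I_i$ and $X_i$, and it contains $O_A$ if $i\in A$. By the chain rule,
$$a_k+\gamma_k\le e_k\quad(k\text{ single}),\qquad a_i+o_i+\gamma_A\le e_i\quad(i\text{ in the pair }A). \tag{4}$$

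*Step 2: light bits.* We claim that
$$h(Y)\le\tfrac14\sum_{k\text{ single}}a_k+\sum_{i\text{ paired}}\big(\tfrac14a_i+\tfrac38o_i\big). \tag{5}$$

We use Shearer's inequality [9] in the following form. If a random set $S$, independent of $(Z,W)$, contains each component of $Z$ with probability at least $p$, then $\mathbf E_S\,H(Z\mid Z_S,W)\le(1-p)H(Z\mid W)$.

Independently of $X$, activate each single side with probability $1/4$, order the pairs at random, and choose one side of each pair at random. First reveal $I_k$ for the activated sides $k$. Then, for each pair $A$ in order, reveal $I_i$ for its chosen side $i$, followed by $O_A$. This reveals every light bit, so $h(Y)$ is the sum of the conditional entropies of these steps.

The activated sides cost at most $\frac14\sum a_k$ on average. Now condition on $i$ being the chosen side of $A$.

- A bit of $I_i$ belongs to another pair, which precedes $A$ with probability $1/2$. So $I_i$ costs at most $a_i/2$ on average.
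- A bit of $O_A$ has already been revealed by its reader with probability $1/4$. Indeed, a single reader must be activated, and a paired reader must be chosen and come earlier. So $O_A$ costs at most $3o_i/4$ on average.

Averaging over the two choices of $i$ proves (5).

*Step 3: the cost of a pair.* Let $A=\{i,i'\}$ be a pair, and let $u_i$ be the sum of $e_k$ over the single children $k$ of $i$. We claim that
$$\nu_A\le1-o_i+u_i. \tag{6}$$

Let $W$ consist of $G$, $I_i$, and the values $X_k$ of the single children of $i$. These children lie on no cycle, so $W$ is a function of $Y$. Also, $W$ determines every bit that $i$ sees outside $A$: such a bit belongs to a single child, or is heavy, or is read by $i$.

Given $W$, the equation $x_i=f_i(x)$ therefore defines a chain $\Gamma$ on $A$, with at most $2^L$ vectors indexed by $x_{i'}$. A value $o$ of $O_A$ then fixes the shared prefixes of both sides, and so selects a consecutive piece $\Gamma_o$ of $\Gamma$. Different values select disjoint pieces, and $C_A(Y)\subseteq\Gamma_{O_A}$.

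Let $n(W,o)$ be the length of $\Gamma_o$ plus the number of thresholds cutting it. A threshold cuts at most one piece, so
$$\sum_o n(W,o)\le2^L+4|\mathcal R|=n.$$
Since $n_A(Y)\le n(W,O_A)$, Jensen's inequality gives $\nu_A+H(O_A\mid W)\le1$. Finally, $H(O_A\mid W)\ge o_i-u_i$, because $h(X_k)\le e_k$. This proves (6).

By (3) and (4), $\gamma_A\le1-g_i-a_i-o_i$. Hence
$$4\gamma_A+2g_i+2a_i+3o_i\le4-2g_i.$$
Using (6) as well,
$$2\gamma_A+\nu_A+2g_i+2a_i+3o_i\le3+u_i.$$
For $A\ne A_0$, the quantity $4\theta_A$ is at most both $4\gamma_A$ and $2\gamma_A+\nu_A$. Therefore
$$4\theta_A+2g_i+2a_i+3o_i\le3+\min(u_i,\,1-2g_i). \tag{7}$$
For $A=A_0$, inequality (7) holds with $4$ in place of the $3$ on the right, since the minimum is at least $-2g_i$.

*Step 4: single sides pay for the error terms.* We claim that
$$\sum_{i\text{ paired}}\min(u_i,\,1-2g_i)\le\sum_{k\text{ single}}(1-2s_k). \tag{8}$$

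All children of a single side are single. For single $k$, put
$$\lambda_k=1-2s_k-\sum_{j\text{ child of }k}(2s_j-1)^+ .$$
A side sees its own shared bits and those of its children, so $s_k+\sum_{j}s_j\le g_k\le1$. Thus $k$ has at most one child $j$ with $s_j>1/2$. If it has one, call $k$ *loaded*; then
$$\lambda_k=2(1-s_k-s_j)\ge2e_k$$
by (3). Otherwise $\lambda_k=1-2s_k$. In both cases $\lambda_k+(2s_k-1)^+\ge0$. Consequently,
$$\sum_{k\text{ single}}(1-2s_k)=\sum_{\substack{k\text{ single}\\ \pi(k)\text{ paired}}}\lambda_k+\sum_{\substack{k\text{ single}\\ \pi(k)\text{ single}}}\big(\lambda_k+(2s_k-1)^+\big)\ \ge\sum_{\substack{k\text{ single}\\ \pi(k)\text{ paired}}}\lambda_k .$$

Fix a paired side $i$. If all its single children are loaded, their $\lambda_k$ sum to at least $u_i$. Otherwise the unloaded ones contribute at least $1-2\sum s_k\ge1-2g_i$, and the loaded ones contribute a nonnegative amount. This proves (8).

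*Step 5: summation.* Write $A(i)$ for the pair containing $i$. By (2) and (5), eight times the left side of (1) is at most
$$\sum_{k\text{ single}}2(g_k+a_k+\gamma_k+s_k)+\sum_{i\text{ paired}}\big(4\theta_{A(i)}+2g_i+2a_i+3o_i\big).$$
By (3) and (4), each term of the first sum is at most $3-(1-2s_k)$. Apply (7) to the second sum, allowing an extra $2$ in case $A_0$ is a pair. By (8), the total is at most $3D+2$. ■

**Proof of Theorem 2.** By Lemmas 1 and 6, the bundles of one type have total size $O(n^{(3D+2)/8})=\tilde O(m^{(3d+1)/4})$. Steps 3–5 take that much time, up to a polylogarithmic factor. Step 1 takes time $\tilde O(m)$. Step 2 takes time $\tilde O(m^{(2d+1)/3})$, and $(2d+1)/3\le(3d+1)/4$. There are $\tilde O(1)$ types. ■

**Corollary 1.** *Let $d\ge2$ be fixed.*

*(i) For real weights of either sign on the observations, a prime box of maximum weight can be found in time $\tilde O(m^{(3d+1)/4})$. After this much time, the prime boxes of weight above a given threshold can be listed with delay $\tilde O(1)$.*

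*(ii) The sum of the prevalences of the pure prime patterns covering a given new observation can be computed in time $\tilde O(m^{(3d+1)/4})$.*

*(iii) In time $\tilde O(m^{(3d+5)/4})$ one can count, for every $t$, the pure prime patterns covering exactly $t$ positive observations, and those among them that cover a given new observation.*

*(iv) In time $\tilde O(m^{d+5/2})$ one can obtain the same counts for spanned patterns, for every pair of positive and negative coverage sizes.*

**Proof.** (i) On a separated bundle, the weight is a sum of functions of single chains. Sort each chain by its contribution, and discard the bundles whose maximum is too small. Search the others depth first, stopping when the best completion is too small.

(ii)–(iv) Add the new observation as an unlabeled one. Evaluate the circuit with its variable equal to $1$ and then to $0$, and take the difference. For the positive observations, substitute $1+\varepsilon$ with $\varepsilon^2=0$ in (ii), and an indeterminate in (iii). In (iv), use one indeterminate for each class. Set all other variables to $1$. With fast polynomial multiplication, a gate costs $\tilde O(1)$, $\tilde O(m)$ and $\tilde O(m^2)$ respectively. ■

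Parts (iii) and (iv) give the exact vote of a comprehensive model under any prevalence threshold and, for spanned patterns, any homogeneity threshold.

**Theorem 3.** *For fixed $d\ge2$, the strong spanned patterns have a circuit with $\tilde O(m^d)$ gates, constructible in time $\tilde O(m^{d+1})$.*

**Proof.** There are $\tilde O(m^d)$ prime boxes [4, 15]. This also follows from the argument of Lemma 5 with all exponents $1/2$, since the bits seen by at least two sides determine a vector of $J$.

Every strong spanned pattern is spanned by the positive observations of some prime box. List the prime boxes by Theorem 2 and compute these spans. Keep a span if no further positive observation can be added without covering a negative one; this takes at most $m$ range queries. Remove duplicates, and compute each monomial with $\tilde O(1)$ gates. ■

## 6 Lower Bounds

The first lemma is a version of the bounds in [12, 18]. We include its short proof.

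**Lemma 7.** *Let $\mathcal M$ be the set of monomials of a polynomial, and let $1\le K<|\mathcal M|$. Suppose that any two sets $X,Y$ of monomials with $XY\subseteq\mathcal M$ satisfy $\min(|X|,|Y|)\le K$. Then every circuit for the polynomial has at least $|\mathcal M|/(2K^3)$ gates.*

**Proof.** For a node $v$, let $\mathcal M_v$ be its set of monomials, and let $\mathcal E_v$ be the set of monomials $b$ with $b\mathcal M_v\subseteq\mathcal M$. Call $v$ *large* if $|\mathcal M_v|>K$. Then $|\mathcal E_v|\le K$. The output is large and the inputs are not.

Given $a\in\mathcal M$, descend from the output through large gates, maintaining $a\in\mathcal E_v\mathcal M_v$. At a sum gate, move to an input that supplies the required monomial, provided this input is large. At a product gate, move to a large input if there is one. The descent stops at some gate. At most $2K^2$ monomials stop at a given sum gate, and at most $K^3$ at a given product gate. ■

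Two operations do not increase the size of a circuit. One is to set a variable to $0$ or $1$. The other is to keep only the monomials of highest degree in a given variable; for this, discard the input of lower degree at each sum gate. Thus we may restrict a coverage polynomial to the boxes that avoid a given observation, or to those that contain it.

In the constructions below, a box containing the origin is described by its *reach* on each side, which is the distance from the origin to that side. An observation is described by nonnegative values on a few sides belonging to distinct attributes. Its other coordinates are zero.

**Theorem 4.** *For fixed $d$ and arbitrarily large $m$, there are datasets on which every circuit for the coverage polynomial has*

*(a) $\Omega(m^{3d/4})$ gates, for prime boxes and even $d\ge4$;*

*(b) $\Omega(m^{d-3/2})$ gates, for spanned patterns and $d\ge2$;*

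*(c) at least $m^{d-4}/\mathrm{polylog}\,m$ gates, for strong spanned patterns and $d\ge6$.*

**Proof of (a).** Let $d=2\ell$. Name the sides $x_g,x'_g,y_g,y'_g$ for $g\in\mathbf Z_\ell$, so that the attributes are $\{x_g,y_{g+1}\}$ and $\{x'_g,y'_{g+1}\}$. Since $\ell\ge2$, the four sides of a group $g$ belong to distinct attributes.

Put $\xi(s,a)=sN+1-a$ for $s,a\in[N]$. Each group receives the following negative observations:

- one on each of $x$ and $x'$ with value $N^2$, and one on each of $y$ and $y'$ with value $N$;
- for all $s,a\in[N]$, one with $x=\xi(s,a)$, $y=a-1$, $x'=(N-s)N$;
- the same observations with primed and unprimed sides exchanged.

The prime boxes containing the origin are obtained by choosing, independently in each group, a maximal reach vector that covers no negative observation. These vectors are integral, with $x,x'\le N^2$ and $y,y'\le N$. For an integral vector within these bounds, put $\sigma=\lceil x/N\rceil$ and $\sigma'=\lceil x'/N\rceil$. The observation of the second kind indexed by $(s,a)$ is covered exactly when
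$$x>\xi(s,a),\qquad y\ge a,\qquad \sigma'\ge N+1-s.$$
There are three cases.

- If $\sigma+\sigma'\le N$, no negative observation is covered.
- If $\sigma+\sigma'\ge N+2$, the one with $s=\sigma-1$ and $a=1$ is covered.
- If $\sigma+\sigma'=N+1$, none is covered exactly when $x\le\xi(\sigma,y)$ and $x'\le\xi(\sigma',y')$.

Consequently, all the vectors
$$(x,x',y,y')=\big(\xi(s,a),\ \xi(N+1-s,b),\ a,\ b\big),\qquad s,a,b\in[N],$$
are maximal. Every other maximal vector has $y=y'=N$.

We thus have $3\ell$ *parameters* $s_g,a_g,b_g$. The *reading* of a side is $\lceil\text{reach}/N\rceil$ for $x_g$ and $x'_g$, and is the reach itself for $y_g$ and $y'_g$. For every two parameters, choose two sides in distinct attributes whose readings determine them. We use $x_g,y_g,y'_g$ for $s_g,a_g,b_g$, except that $x'_g$ is used for $s_g$ against $a_{g+1}$.

For each such pair of sides and all $\alpha,\beta\in[N]$, add a positive *test observation* that is covered exactly when the two readings are at least $\alpha$ and $\beta$. On each of the two sides, its value is the least integral reach with the required reading, minus $1/2$. Also add the origin as a positive observation. Then $m=\Theta(N^2)$.

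Restrict to the boxes that contain the origin and have all $a_g,b_g<N$. The latter condition amounts to avoiding certain test observations. This leaves $\Omega(N^{3\ell})$ distinct monomials, one for each assignment to the parameters.

Suppose that $XY\subseteq\mathcal M$, with distinct $\mu,\mu'\in X$ and distinct $\rho,\rho'\in Y$. Let $P^1,P^2,P^3,P^4$ be the assignments of $\mu\rho,\ \mu'\rho,\ \mu\rho',\ \mu'\rho'$. The product of the first and fourth monomials equals that of the second and third. Take mixed differences, in $\alpha$ and $\beta$, of the exponents of the test variables. For every tested pair $u,v$ of parameters, this gives the equality of multisets
$$\{(P^1_u,P^1_v),(P^4_u,P^4_v)\}=\{(P^2_u,P^2_v),(P^3_u,P^3_v)\}. \tag{9}$$

Choose $u$ with $P^1_u\ne P^2_u$, and $v$ with $P^1_v\ne P^3_v$. If $u\ne v$, this contradicts (9). If $u=v$, it contradicts (9) for any tested pair containing $u$. So Lemma 7 applies with $K=1$, and $N^{3\ell}=\Theta(m^{3d/4})$.

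**Proof of (b).** For every two sides in distinct attributes and all $\alpha,\beta\in[N]$, take a positive observation with values $\alpha$ and $\beta$ on these sides. Then $m=\Theta(N^2)$. Restrict to the patterns containing all observations with $\alpha=\beta=1$. These are exactly the $N^{2d}$ boxes with reach vectors in $[N]^{2d}$.

Regard the reaches as parameters. Now (9) holds for all pairs except opposite sides. So the sides $u$ and $v$ chosen as in (a) must be opposite. Fix $\mu,\rho,\rho'$ and $v$. For every $\mu'\in X$, the assignment of $\mu'\rho$ differs from that of $\mu\rho$ only on the side opposite to $v$. Hence $|X|\le N$ whenever $|Y|\ge2$. Lemma 7 with $K=N$ gives $N^{2d-3}/2$ gates.

**Proof of (c).** Put $k=d-4$ and $N=M^2$. Use $k$ attributes $\{x_g,x'_{g+1}\}$ for $g\in\mathbf Z_k$, and the upper sides $y_1,y'_1,y_2,y'_2$ of the other four attributes.

Write each $t\in[N]$ with two digits from $[M]$. Form $R=2kM$ vertices $(g,e,\alpha)$, where $e\in\{1,2\}$ and $\alpha\in[M]$, and number them from $1$ to $R$. A vector $t\in[N]^k$ *selects* $(g,e,\alpha)$ if the $e$-th digit of $t_g$ is $\alpha$. Let $\mathcal G$ be a graph with edges only between vertices having different $g$. Call $t$ *good* if every two selected vertices with different $g$ are adjacent.

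If the edges are chosen independently with probability $1/2$, the expected number of good vectors is $\Omega(N^k)$. For $\kappa=\lceil3\log_2R\rceil$, the probability of a complete bipartite subgraph with $\kappa$ vertices in each part is at most $R^{2\kappa}2^{-\kappa^2}=o(1)$. Fix a graph with $\Omega(N^k)$ good vectors and no such subgraph.

The positive observations are:

- the origin;
- for each $g$ and each $t\in[N]$, a *base point* with $x_g=t$ and $x'_g=N+1-t$;
- for each nonadjacent pair $v<w$ with different $g$, a point $q_{vw}$ with $(y_1,y'_1,y_2,y'_2)=(v,R+1-v,w,R+1-w)$.

The negative observations are:

- for each $g$ and each $t\in[N-1]$, the point with $x_g=t+1$ and $x'_g=N+1-t$;
- for each $i\in\{1,2\}$, each vertex $v=(g,e,\alpha)$, and each maximal interval $[a,b]\subseteq[N]$ of numbers whose $e$-th digit is not $\alpha$, the point with $y_i=v$, $y'_i=R+1-v$, $x_g=a$, $x'_g=N+1-b$.

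Each vertex has at most $M+1$ such intervals, so $m=\Theta(N)$.

Restrict to the strong spanned patterns that contain the origin and no $q_{vw}$. By purity, such a pattern has at most one base point in each group. By maximality, it has exactly one. It is therefore the box $B_t$ spanned by the origin and the base points of some $t\in[N]^k$.

Every $B_t$ is pure, and no further base point can be added to it. Adding $q_{vw}$ covers a negative observation exactly when $t$ fails to select $v$ or fails to select $w$. Hence $B_t$ is strong exactly when $t$ is good. After the variable of the origin is set to $1$, the monomials are $\prod_g z_{g,t_g}$ for good $t$, where $z_{g,t}$ is the variable of a base point.

If $XY\subseteq\mathcal M$ with $X,Y$ nonempty, then all monomials of $X$ use the same groups, and those of $Y$ use the remaining groups. If both sets had more than $\kappa^{2k}$ members, each would have a digit position taking more than $\kappa$ values. These values would form an excluded complete bipartite subgraph. So Lemma 7 applies with $K=\kappa^{2k}$. ■

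For odd $d\ge5$, adding a constant attribute to the dataset of (a) gives $\Omega(m^{3(d-1)/4})$ gates.

## 7 Conclusions

A. *What has been proved, for a fixed number $d$ of attributes*

(i) The pure prime patterns can be counted by prevalence, made to vote, and optimized under signed weights in time $m^{3d/4+O(1)}$, although there may be of the order of $m^d$ of them.

(ii) The coefficient $3/4$ is optimal for subtraction-free circuits.

(iii) For such circuits, spanned patterns and strong spanned patterns have exponent $d$, up to an additive constant. For spanned patterns this is about the square root of the worst-case length of the list. For strong spanned patterns, compilation gains at most a factor $\tilde O(m^4)$ over that length.

B. *What has not been proved*

(iv) Theorem 2 concerns pure patterns only. Its polylogarithmic factor has an exponent of order $d^2$, and we make no claim about practical running times.

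(v) The lower bounds do not cover algorithms that subtract, such as those based on fast matrix multiplication. Nor do they cover a single special objective, such as the maximum box problem [11].

(vi) The datasets in Theorem 4(c) have many strong spanned patterns. That theorem therefore does not address their generation in total polynomial time for unbounded $d$, a question raised in [2] and related there to monotone dualization (see also [10]).
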